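\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm,fullpage,parskip,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Ptwo}{\mathscr{P}_2(\mathbb{R}^d)}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of the ``trembling hand'' error estimate for a class of mean field games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Graber has proposed a vanishing noise selection principle for mean field games whose equilibria are described by one real parameter. It rests on an $L^1$ error estimate for a transport equation posed on empirical measures. We give a short proof of a sharper estimate under the same hypotheses, chiefly that the velocity field is bounded and Lipschitz in the state, with constant $L_b$, and that the initial datum is bounded and $C^1$. The rate comes from one pointwise inequality for the gradient of the perturbed solution with respect to both the state and the noise level. Kru\v{z}kov's uniqueness theorem serves only to identify the limit. Graber's inequality follows whenever $L_b>0$. For $L_b=0$ we show that it requires a time dependent constant, which our estimate supplies.
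\end{abstract}

\maketitle

\section{Introduction}

A mean field game \cite{LL07,HMC06} may have several Nash equilibria, and one then needs a rule for choosing among them. Following Selten's idea of the ``trembling hand'' \cite{Sel75}, Graber \cite{Gra25} adds a small noise to the motion of the players and keeps what survives as the noise disappears. (A different adaptation of Selten's idea is found in \cite{CDZ26}.) For the games of \cite{GM24}, restricted to empirical measures with $N$ points in $\R^d$, this is the vanishing viscosity limit for a scalar transport equation in dimension $Nd$. The main result of \cite{Gra25}, its Theorem 3.3, bounds the $L^1$ error in this limit explicitly in terms of $N$.

Estimates of this kind originate with Kuznetsov \cite{Kuz76}; see also \cite{BP98,CG99,EK02}. The multidimensional proofs known to us use Kru\v{z}kov's doubling of variables \cite{Kru70} or a related regularization by convolution. In \cite{Gra25} one first proves a $BV$ bound by duality. One then doubles the variables, estimates the commutators caused by the dependence of the flux on position, and balances the width of the kernel against the noise.

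We replace these steps with a single computation. If $u$ is the solution with noise level $\eta$, we show that the length of the vector $(\partial_\eta u,\sqrt{T}\,Du)$ is a subsolution of the linearized equation, up to a divergence and a multiple of itself. Integrating in space bounds $\partial_\eta u(T,\cdot)$ in $L^1$, uniformly in $\eta$, and integrating in $\eta$ gives the error estimate. No preliminary $BV$ bound is needed, and the constants improve.

Several ingredients have precedents. Lipschitz dependence on the square root of the viscosity is proved in \cite{CG99} for fluxes independent of position. The plan of comparing two parabolic solutions before passing to the limit is that of Cockburn \cite{Coc03}. The closest method is Evans's \cite{Eva10} for Hamilton--Jacobi equations: he differentiates with respect to the viscosity and controls the resulting Laplacian by the dissipation of $|Du|^2$, weighted by an adjoint solution. See \cite{CGM23,FPS26} for recent developments; the one-dimensional $L^1$ estimate for gradients in \cite{FPS26}, which concerns a conservation law, is still proved by doubling. Identity \eqref{eq:kato} below is the usual identity behind Kato's inequality \cite{Kat72}. Length functionals and $L^1$ bounds on tangent vectors are used by Bianchini and Bressan \cite{BB05}, and a similar square root appears in the semigroup argument of Bakry and Ledoux \cite{BL96}. What we have not found elsewhere is the observation that the remainder in Kato's inequality for $(\partial_\eta u,\sqrt T\,Du)$ absorbs the source term in the equation for $\partial_\eta u$.

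We state the result in Section \ref{sec:main} and prove it in Section \ref{sec:proof}. Section \ref{sec:conclusion} contains some closing remarks.

\subsection{The setting}

Let $\Ptwo$ be the space of probability measures on $\R^d$ with finite second moment. In the games of \cite{GM24,Gra25}, time runs backward from $t$ to $0$, and the players interact only through the value of a function $\sigma_0:\Ptwo\to\R$ at their final distribution. A player who expects this value to be $\sigma$ follows an optimal feedback $\dot x(s)=b(s,\sigma,x(s))$. Given the distribution $m$ at time $t$, the number $\sigma$ is an equilibrium if this flow carries $m$ to a measure at which $\sigma_0$ equals $\sigma$. Thus the equilibrium is formally constant along the flow, and it solves a transport equation as a function of $(t,m)$. We use nothing about the game beyond the following hypothesis, which is Assumption 2.3 of \cite{Gra25}.

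\begin{assumption}\label{as:b}
Let $I$ be an open interval containing the range of $\sigma_0$. The field $b:[0,\infty)\times I\times\R^d\to\R^d$ is continuous, is $C^1$ in $(\sigma,x)$, and satisfies
\[
M_b:=\sup|b|<\infty,\qquad L_b:=\sup|D_xb|<\infty .
\]
On bounded time intervals it is H\"older continuous in $t$, uniformly in $(\sigma,x)$. Its primitive $B$ with respect to $\sigma$ satisfies $|D^2_{xx}B|\le H_B$ for some constant $H_B$.
\end{assumption}

The last two conditions matter to us only through the well-posedness statement (W) below.

\subsection{Notations and basic facts}\label{sec:notation}

Vectors carry the Euclidean norm, and $|D_xb|$ is the operator norm. We extend $b$ by zero for $t<0$ and for $\sigma\notin I$. Put $n=Nd$, and for $\bm x=(x_1,\dots,x_N)\in(\R^d)^N=\R^n$ set
\[
\mu^N_{\bm x}=\frac1N\sum_{j=1}^N\delta_{x_j},\qquad
\sigma_{0,N}(\bm x)=\sigma_0(\mu^N_{\bm x}),\qquad
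\bm b(t,\sigma,\bm x)=\big(b(t,\sigma,x_1),\dots,b(t,\sigma,x_N)\big).
\]
If $\sigma_0$ is continuously differentiable, with Wasserstein gradient $D_m\sigma_0$, then $\sigma_{0,N}$ is $C^1$ and $D_{x_j}\sigma_{0,N}(\bm x)=N^{-1}D_m\sigma_0(\mu^N_{\bm x},x_j)$; see \cite[Section 1.2]{Gra25}. The operators $D_x$ and $\dv_x$ act with $\sigma$ frozen, while $D$, $\dv$ and $\Delta$ are total derivatives in space. We write $C_b^\infty$ for the smooth functions that are bounded together with each of their derivatives. A \emph{classical solution} is bounded, continuous for $t\ge0$, and of class $C^{1,2}$ for $t>0$.

We use two textbook facts on a strip $[0,T]\times\R^n$, with $\nu>0$ a constant.

\begin{itemize}
\item[(P1)] The Cauchy problems for $\partial_tu+a(t,u,x)\cdot Du=\nu\Delta u$ and for $\partial_tw+g\cdot Dw+cw=\nu\Delta w+f$ have solutions in $C_b^\infty$ when $a,g,c,f$ and the initial data are in $C_b^\infty$ \cite[Theorems V.8.1 and IV.5.1]{LSU68}.
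\item[(P2)] (Maximum principle.) If $g$ is bounded and $|\partial_tz+g\cdot Dz-\nu\Delta z|\le C_1|z|+C_2$ in the classical sense, then $\|z(t)\|_\infty\le e^{C_1t}(\|z(0)\|_\infty+C_2t)$.
\end{itemize}

\section{The ``trembling hand'' and the main result}\label{sec:main}

On empirical measures, the transport equation for the equilibrium reads
\begin{equation}\label{eq:inviscid}
\partial_t\sigma_N+\bm b(t,\sigma_N,\bm x)\cdot D\sigma_N=0,\qquad \sigma_N(0,\cdot)=\sigma_{0,N}.
\end{equation}
When each of the $N$ points is perturbed by $\varepsilon^N$ times an independent Brownian motion, it becomes
\begin{equation}\label{eq:viscous}
\partial_t\sigma_{N,\varepsilon}+\bm b(t,\sigma_{N,\varepsilon},\bm x)\cdot D\sigma_{N,\varepsilon}=\frac{\varepsilon^{2N}}2\Delta\sigma_{N,\varepsilon},\qquad \sigma_{N,\varepsilon}(0,\cdot)=\sigma_{0,N}.
\end{equation}
A bounded function $u\in C([0,\infty);L^1_{loc}(\R^n))$ with values in $\bar I$ is an \emph{entropy solution} of \eqref{eq:inviscid} if
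\begin{equation}\label{eq:entropy}
\int_0^\infty\!\!\int_{\R^n}\Big(S(u)\partial_t\phi+\int_k^uS'(v)\dv_{\bm x}\big(\phi\,\bm b(t,v,\bm x)\big)\dif v\Big)\dif\bm x\dif t
+\int_{\R^n}S(\sigma_{0,N})\phi(0,\cdot)\dif\bm x\ge0
\end{equation}
for all $k\in\R$ and all $0\le\phi\in C_c^\infty([0,\infty)\times\R^n)$, where $S(v)=|v-k|$. This is Kru\v{z}kov's condition for \eqref{eq:inviscid} written as a balance law.\footnote{With $\bm B$ the primitive of $\bm b$, the coefficient of $\phi$ is $\sgn(u-k)(\dv_{\bm x}\bm B(t,u,\bm x)-\dv_{\bm x}\bm B(t,k,\bm x))$. The second term is missing from the definition displayed in \cite[Section 3.1]{Gra25}, but is present where the definition is used, in \cite[Section 4.2]{Gra25}.}

The statement of the theorem presupposes that the two problems are well posed. As in \cite{Gra25}, we take this from the classical theory \cite{LSU68,Kru70}, and we need only the following part of it.

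\begin{itemize}
\item[(W)] Under Assumption \ref{as:b}, with $\sigma_{0,N}$ bounded and $C^1$, problem \eqref{eq:viscous} has a classical solution for each $\varepsilon>0$, and problem \eqref{eq:inviscid} has at most one entropy solution.
\end{itemize}

The uniqueness in (W) is classically proved by doubling variables. It is a qualitative statement, and we invoke it once, after the convergence of $\sigma_{N,\varepsilon}$ and its rate have been established.

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{as:b} holds and that $\sigma_0$ is bounded and continuously differentiable. Fix $N$ such that $V_N:=\int_{\R^n}|D\sigma_{0,N}|\dif\bm x$ is finite. Then the entropy solution of \eqref{eq:inviscid} and the classical solution of \eqref{eq:viscous} satisfy, for all $\varepsilon>0$ and $t\ge0$,
\begin{equation}\label{eq:main}
\int_{\R^n}|\sigma_N(t,\bm x)-\sigma_{N,\varepsilon}(t,\bm x)|\dif\bm x\le\varepsilon^N\sqrt{et}\;e^{L_b(Nd+1)t}\,V_N.
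\end{equation}
In particular, if $L_b>0$, then with $C_b=(2L_b)^{-1/2}$ we have
\begin{equation}\label{eq:graber}
\int_{\R^n}|\sigma_N(t,\bm x)-\sigma_{N,\varepsilon}(t,\bm x)|\dif\bm x\le C_b\,\varepsilon^N(Nd)^{7/2}e^{L_bd(2N+1)t}(1+V_N).
\end{equation}
\end{theorem}

Inequality \eqref{eq:graber}, which is trivial when $V_N=\infty$, is the assertion of \cite[Theorem 3.3]{Gra25}. The condition $L_b>0$ is not stated there, but it cannot be omitted.

\begin{remark}\label{rem:zero}
Take $b=0$ and $\sigma_0(m)=f(\int|x|^2\dif m)$, where $f\in C_c^\infty(\R)$ and $f(0)=1$. Then $\sigma_N(t,\cdot)=\sigma_{0,N}$, while $\sigma_{N,\varepsilon}$ solves the heat equation and tends to zero pointwise as $t\to\infty$. By Fatou's lemma, the left side of \eqref{eq:graber} has lower limit at least $\|\sigma_{0,N}\|_1>0$, whatever the value of $\varepsilon$. The right side is independent of $t$ and tends to zero with $\varepsilon$. Hence for $L_b=0$ no constant $C_b$ works for all times. In this case \eqref{eq:main} gives \eqref{eq:graber} with $\sqrt{et}$ in place of $C_b$.
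\end{remark}

Taking $N$th roots leads to a bound in which $N$ no longer appears.

\begin{corollary}\label{cor:main}
Suppose that Assumption \ref{as:b} holds and that $\sigma_0$ is bounded and continuously differentiable. Suppose also that $\sigma_0(m)=0$ whenever $\int|x|^2\dif m>R^2$, and that $\sup_m\int|D_m\sigma_0(m,x)|^2\dif m(x)<\infty$. Then for all $\varepsilon>0$ and $t\ge0$,
\[
\limsup_{N\to\infty}\|\sigma_N(t,\cdot)-\sigma_{N,\varepsilon}(t,\cdot)\|_{L^N(\R^{Nd})}
\le\varepsilon\,(\osc\sigma_0)\,e^{L_bdt}R^d(2\pi e/d)^{d/2},
\]
where $\osc\sigma_0=\sup\sigma_0-\inf\sigma_0$.
\end{corollary}

This is the counterpart of \cite[Corollary 3.4]{Gra25}, with half the exponential rate. That corollary has $\sup|\sigma_0|$ where we have $\osc\sigma_0$, which is the bound the maximum principle gives for a difference of solutions. The two agree when $\sigma_0$ does not change sign.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

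Write $a=\bm b$, $u_0=\sigma_{0,N}$, $\eta=\varepsilon^N$, and $x$ for $\bm x$. Then $u_\eta=\sigma_{N,\varepsilon}$ solves
\begin{equation}\label{eq:u}
\partial_tu+a(t,u,x)\cdot Du=\frac{\eta^2}2\Delta u,\qquad u(0,\cdot)=u_0,
\end{equation}
and by (P2) it takes values in $[\inf u_0,\sup u_0]$. Since $D_xa$ is block diagonal,
\begin{equation}\label{eq:bounds}
|a|\le M,\qquad|D_xa|\le L,\qquad|\dv_xa|\le nL,\qquad\|Du_0\|_1\le V,
\end{equation}
with $M=\sqrt NM_b$, $L=L_b$ and $V=V_N$. The product structure of $a$ plays no further role. Set
\[
K(t)=\sqrt{et}\;e^{(n+1)Lt}\,V.
\]

\subsection{The derivative with respect to the noise}

In this subsection $a$ and $u_0$ are any $C_b^\infty$ data satisfying \eqref{eq:bounds}. Fix $\eta,T>0$, let $u=u_\eta$ be given by (P1), and evaluate $a$ and its derivatives at $(t,u(t,x),x)$. With $c=\partial_\sigma a\cdot Du$, the linearization of \eqref{eq:u} is
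\begin{equation}\label{eq:L}
\cL f:=\partial_tf+a\cdot Df+cf-\frac{\eta^2}2\Delta f
=\partial_tf+\dv(fa)-(\dv_xa)f-\frac{\eta^2}2\Delta f.
\end{equation}
Let $w\in C_b^\infty$ solve
\begin{equation}\label{eq:w}
\cL w=\eta\Delta u,\qquad w(0,\cdot)=0.
\end{equation}
This is \eqref{eq:u} differentiated in $\eta$, and we check in Section \ref{sec:stability} that $w=\partial_\eta u$.

\begin{lemma}\label{lem:key}
For $C_b^\infty$ data satisfying \eqref{eq:bounds}, we have $\|w(T,\cdot)\|_1\le K(T)$.
\end{lemma}

\begin{proof}
Differentiating \eqref{eq:u} in $x$ shows that $p=Du$ satisfies $\cL p=-(D_xa)^{\top}p$, where $\cL$ acts on each component. For $\delta>0$ define
\[
Z=(w,\sqrt T\,p,\delta)\in\R^{n+2},\qquad r=|Z|,\qquad\omega=Z/r,
\]
and let $\theta=w/r$ be the first component of $\omega$. These functions are in $C_b^\infty$ because $r\ge\delta$.

Write $|D\omega|^2=\sum_i|\partial_i\omega|^2$. Since $|\omega|=1$, we have $\omega\cdot\partial\omega=0$ for each first order derivative $\partial$, and $\omega\cdot\Delta\omega=-|D\omega|^2$. As $Z=r\omega$, it follows that $\omega\cdot\partial Z=\partial r$ and $\omega\cdot\Delta Z=\Delta r-r|D\omega|^2$. Therefore
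\begin{equation}\label{eq:kato}
\cL r+\frac{\eta^2}2r|D\omega|^2=\omega\cdot\cL Z
=\eta\,\theta\dv p-\frac Tr\,p\cdot(D_xa)^\top p+\frac{c\,\delta^2}r.
\end{equation}
We have $T|p|^2\le r^2$, so the last two terms add up to at most $Lr+\delta\|c\|_\infty$. For the remaining term, Young's inequality gives
\[
\eta\,\theta\dv p-\eta\dv(\theta p)=-\eta\,p\cdot D\theta
\le\frac{\eta^2}2r|D\theta|^2+\frac{|p|^2}{2r}
\le\frac{\eta^2}2r|D\omega|^2+\frac r{2T}.
\]
When this is inserted in \eqref{eq:kato}, the terms containing $D\omega$ cancel. Using the second form of $\cL$ in \eqref{eq:L}, we obtain
\begin{equation}\label{eq:key}
\partial_tr+\dv(ra-\eta\theta p)-\frac{\eta^2}2\Delta r\le\Lambda r+\delta\|c\|_\infty,
\qquad\Lambda:=(n+1)L+\frac1{2T}.
\end{equation}

It remains to integrate. For $0<\kappa<1$, the weight $\psi(x)=\exp(-\kappa\sqrt{1+|x|^2})$ satisfies $|D\psi|\le\kappa\psi$ and $\Delta\psi\le\kappa\psi$. Also $|ra-\eta\theta p|\le(M+\eta/\sqrt T)r$. Multiplying \eqref{eq:key} by $\psi$ and integrating by parts, we get
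\[
\frac{\mathrm d}{\mathrm dt}\int r\psi\le(\Lambda+C\kappa)\int r\psi+\delta\|c\|_\infty\int\psi,
\qquad C=M+\frac\eta{\sqrt T}+\frac{\eta^2}2.
\]
Now $|w|\le r$ and $r(0,\cdot)\le\sqrt T|Du_0|+\delta$. We apply Gronwall's lemma and let $\delta\to0$ to find
\[
\int|w(T,\cdot)|\psi\le e^{(\Lambda+C\kappa)T}\sqrt T\,V.
\]
Finally let $\kappa\to0$, and note that $e^{\Lambda T}\sqrt T\,V=K(T)$.
\end{proof}

\subsection{$L^1$ stability with respect to the noise}\label{sec:stability}

\begin{lemma}\label{lem:stability}
Under the hypotheses of Theorem \ref{thm:main}, for $0<\alpha<\beta$ and $T>0$,
\begin{equation}\label{eq:lip}
\|u_\beta(T,\cdot)-u_\alpha(T,\cdot)\|_1\le K(T)(\beta-\alpha).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: $C_b^\infty$ data satisfying \eqref{eq:bounds}.} Fix $\eta>0$, let $w_\eta$ solve \eqref{eq:w}, and put $\tilde u=u_\eta+hw_\eta$ for $|h|\le\eta/2$. By Taylor's formula, uniformly on $[0,T]\times\R^n$,
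\[
\partial_t\tilde u+a(t,\tilde u,x)\cdot D\tilde u-\tfrac12(\eta+h)^2\Delta\tilde u=h(\cL w_\eta-\eta\Delta u_\eta)+O(h^2)=O(h^2).
\]
So $z=u_{\eta+h}-\tilde u$ vanishes at $t=0$ and satisfies
\[
\big|\partial_tz+a(t,u_{\eta+h},x)\cdot Dz-\tfrac12(\eta+h)^2\Delta z\big|\le\|\partial_\sigma a\|_\infty\|D\tilde u\|_\infty|z|+O(h^2).
\]
By (P2), $z=O(h^2)$. Thus $\eta\mapsto u_\eta(T,x)$ is differentiable at every $\eta>0$, with derivative $w_\eta(T,x)$. The fundamental theorem of calculus for everywhere differentiable functions \cite[Theorem 7.21]{Rud87} gives $|u_\beta(T,x)-u_\alpha(T,x)|\le\int_\alpha^\beta|w_\eta(T,x)|\dif\eta$. Integrating in $x$ and using Lemma \ref{lem:key}, we get \eqref{eq:lip}.

\emph{Step 2: general data.} Let $a^j$ and $u_0^j$ be standard mollifications of $a$ and $u_0$ in all variables. They belong to $C_b^\infty$ and satisfy \eqref{eq:bounds}, so the corresponding solutions $u^j_\eta$ satisfy \eqref{eq:lip}. By Fatou's lemma it suffices to show that $u_\eta^j\to u_\eta$ pointwise for each fixed $\eta>0$. We drop the index $\eta$.

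Let $A(t,v,x)=\int_0^va(t,k,x)\dif k$ and $E=\dv_xA$, so that $a\cdot Du=\dv(A(t,u,x))-E(t,u,x)$. Let $G_t$ be the centered Gaussian density with covariance $\eta^2t\,\mathrm{Id}$. Since $u$, $A(t,u,x)$ and $E(t,u,x)$ are bounded, Duhamel's formula gives
\[
u(t)=G_t*u_0+\int_0^t\big(G_{t-s}*E(s,u(s),\cdot)-DG_{t-s}*A(s,u(s),\cdot)\big)\dif s.
\]
The same formula holds for $u^j$, with $A^j$ and $E^j$ built from $a^j$. These two functions are Lipschitz in $v$, with constants $M$ and $nL$. For a.e.\ $(s,x)$ they converge to $A$ and $E$ at every $v$, because $a^j\to a$ and $\dv_xa^j\to\dv_xa$ boundedly almost everywhere.

The function $\zeta=\limsup_j|u^j-u|$ is bounded by $2\|u_0\|_\infty$. Subtracting the two Duhamel formulas and applying Fatou's lemma for upper limits, we get
\[
\zeta(t)\le\int_0^t\big(nL\,G_{t-s}+M|DG_{t-s}|\big)*\zeta(s)\dif s
\]
at every point. Since $\|DG_s\|_1\le\sqrt n/(\eta\sqrt s)$, there is $\tau>0$ with $\int_0^\tau(nL+M\|DG_s\|_1)\dif s\le\frac12$. The supremum of $\zeta$ over $[0,\tau]\times\R^n$ is then at most half of itself, so it is zero. The same argument applies on $[\tau,2\tau]$, and so on. Hence $\zeta=0$.
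\end{proof}

\subsection{The vanishing noise limit}

By \eqref{eq:lip}, as $\eta\to0$ the functions $u_\eta$ converge in $C([0,T];L^1_{loc})$, for every $T$, to a function $u$ with values in $[\inf u_0,\sup u_0]$. Letting $\alpha\to0$ in \eqref{eq:lip} gives
\begin{equation}\label{eq:rate}
\|u_\eta(t,\cdot)-u(t,\cdot)\|_1\le K(t)\,\eta\qquad\text{for all }t\ge0,\ \eta>0.
\end{equation}
To identify $u$, let $S$ be smooth and convex and let $k\in\R$. Multiplying \eqref{eq:u} by $S'(u_\eta)$ yields
\[
\partial_tS(u_\eta)+\dv\int_k^{u_\eta}S'(v)a(t,v,x)\dif v-\int_k^{u_\eta}S'(v)\dv_xa(t,v,x)\dif v\le\frac{\eta^2}2\Delta S(u_\eta).
\]
Test this against $0\le\phi\in C_c^\infty([0,\infty)\times\R^n)$, move all derivatives onto $\phi$, and let $\eta\to0$. The right side contributes $O(\eta^2)$, so $u$ satisfies \eqref{eq:entropy} for this $S$. Taking $S(v)=\sqrt{(v-k)^2+\delta^2}$ and letting $\delta\to0$, we see by dominated convergence that $u$ is an entropy solution. By (W) we have $u=\sigma_N$, and \eqref{eq:rate} is \eqref{eq:main}.

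If $L>0$, the inequality $es\le e^s$ with $s=2nLt$ gives $\sqrt{et}\le(2nL)^{-1/2}e^{nLt}$. Hence
\[
K(t)\le(2L_b)^{-1/2}(Nd)^{-1/2}e^{L_b(2Nd+1)t}\,V_N.
\]
This implies \eqref{eq:graber}, because $2Nd+1\le d(2N+1)$. Theorem \ref{thm:main} is proved. \qed

\subsection{Letting $N$ tend to infinity}

We now prove Corollary \ref{cor:main}. Its hypotheses imply that $|D\sigma_{0,N}|^2=N^{-1}\int|D_m\sigma_0(\mu^N_{\bm x},\cdot)|^2\dif\mu^N_{\bm x}$ is bounded uniformly in $N$, and that it vanishes for $|\bm x|>\sqrt NR$. So there is a constant $C$, independent of $N$, with
\[
V_N\le C\int_{\R^{Nd}}\exp\Big(\frac{Nd}2-\frac{d|\bm x|^2}{2R^2}\Big)\dif\bm x=C\Big(\frac{2\pi eR^2}d\Big)^{Nd/2}.
\]
Both solutions take values in $[\inf\sigma_0,\sup\sigma_0]$, so \eqref{eq:main} gives
\[
\int_{\R^{Nd}}|\sigma_N(t,\bm x)-\sigma_{N,\varepsilon}(t,\bm x)|^N\dif\bm x\le(\osc\sigma_0)^{N-1}\varepsilon^N\sqrt{et}\;e^{L_b(Nd+1)t}\,V_N.
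\]
The corollary follows on taking $N$th roots and letting $N\to\infty$. \qed

\section{Conclusion}\label{sec:conclusion}

Under Assumption \ref{as:b}, and when $V_N$ is finite, the perturbed equilibrium is a Lipschitz function of the noise level in the $L^1$ distance. The error estimate expresses this fact, and the Lipschitz constant is read off from the pointwise inequality \eqref{eq:key}.

The dimension enters that constant only through $V_N$ and the upper bound on $\dv_{\bm x}\bm b$, which measures how fast the optimal flow expands volume. For example, if $\dv_xb\le0$, one may take $\Lambda=L+\frac1{2T}$ in \eqref{eq:key}, and \eqref{eq:main} holds with $e^{L_bt}$ in place of $e^{L_b(Nd+1)t}$. The argument still integrates against Lebesgue measure on $(\R^d)^N$, so it does not answer the question raised in \cite{Gra25} of selecting an equilibrium at measures that are not empirical.

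\end{document}
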